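# Variable Selection with Spatially Autoregressive Errors and a Misspecified Weights Matrix: The Signal Threshold under the Irrepresentable Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose a gap LASSO estimator, which combines an $\ell_1$ penalty with a floor on the nonzero coefficients, for variable selection in the spatial error model when the weights matrix is misspecified or unknown. We assume well-conditioned spatial filters and independent innovations with more than two moments. The design is fixed, and satisfies the usual norm, eigenvalue and irrepresentable conditions under the true filter. We establish sign consistency at an explicit signal strength that depends on the error in the working filter. For $q$ relevant covariates out of $p$, with $2\le q\le\min(n,p)/2$, no method improves on its order when the innovations are sub-Gaussian or $p$ grows polynomially in $n$. The estimator is a mixed-integer program, and we give separate guarantees for polynomial-time variants.

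## 1 Introduction

This paper studies variable selection in high dimensional spatial regression when the pattern of spatial dependence is known imperfectly or not at all. Weights matrices are usually built from contiguity or distance rules, which are at best approximations. It is therefore useful to know how much selection accuracy is lost through errors in the weights.

Cai, Bhattacharjee, Calantone and Maiti (2019) introduced the generalized moments LASSO (GMLASSO), which applies the LASSO to spatially filtered data. Their main result, Theorem 4, asserts sign consistency under an irrepresentable condition when, for some $0\le c_1<c_2\le1$,

$$q=O(n^{2c_1}),\qquad \beta_{\min}\ge K_3n^{(c_2-1)/2},\tag{1.1}$$

and $p=o(n^{2(c_2-c_1)})$. Here $\beta_{\min}$ is the smallest nonzero coefficient in absolute value. The theorem requires a known weights matrix, IID innovations with four moments, and pilot residuals of root-$n$ accuracy.

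We obtain sign consistency without these three requirements, by changing the estimator. Our main result, Theorem 1, recovers the signs once $\beta_{\min}$ exceeds a constant multiple of

$$\sigma\psi\sqrt{\frac{\Lambda+q\delta^2}{n}}.\tag{1.2}$$

Here $\delta$ is the operator norm error of the working precision matrix, $\Lambda\in[1,\sqrt q]$ measures the shrinkage bias of the design, and $\sigma\psi$ is a noise level. For sub-Gaussian innovations, $\psi\le\sqrt{\log p}$. Theorem 3 shows that (1.2) is the minimax order, in the ranges given in the abstract. When $\Lambda$ is bounded, ignorance of the weights thus costs a factor of order $\sqrt q$ in signal strength.

Specialized to (1.1), our results cover the whole range of Cai et al. They also permit $\log p=o(n^{2(c_2-c_1)-1})$ under the same four moments when $c_2-c_1>1/2$.

Section 2 reviews related work. Section 3 defines the estimators. Section 4 gives the upper and lower bounds. Section 5 estimates the spatial parameter without a pilot and derives the asymptotic consequences. Section 6 concludes. Proofs are in the Appendix.

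## 2 Literature

Zhao and Yu (2006) and Wainwright (2009) showed that the irrepresentable condition governs sign recovery by the LASSO. The sparsity condition of Zhao and Yu is $q=O(n^{c_1})$; we use the wider range (1.1), as printed by Cai et al., as our benchmark. Filtering the data can change whether the irrepresentable condition holds (Jia and Rohe, 2012), and this is the source of the difficulty studied here.

Apart from Cai et al., the closest result we know is Theorem 5 of Perrot-Dockès et al. (2018). It gives sign consistency of a whitened LASSO for Gaussian errors whose precision matrix is estimated at the parametric rate. Nobari and Gibberd (2024) prove estimation bounds for a feasible GLS LASSO with autoregressive errors, but not sign consistency. Barde et al. (2025) and Balzer (2025) develop other selection methods for spatial data, while Hoshino (2026) and Li et al. (2026) estimate spillovers from uncertain networks. We are not aware of an earlier bound that determines the signal threshold as a function of the error in the filter.

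Thresholding can repair the LASSO under sparse eigenvalue conditions (Meinshausen and Yu, 2009). It also does so for a fixed design with identifiable coefficients that tend to infinity (Tardivel and Bogdan, 2022). Ndaoud and Tsybakov (2020) obtain nearly optimal selection for designs with independent entries. We impose no eigenvalue condition on the irrelevant covariates. Our lower bound concerns this wider class and does not conflict with smaller thresholds in narrower ones.

Several of our tools are borrowed. Least squares with a floor on the coefficients appears in Aeron et al. (2010), and discrete selection with shrinkage in Mazumder et al. (2023). The use of a dual certificate to bound the mass off the support follows Grasmair et al. (2011). Our truncation argument is of the type of Fuk and Nagaev (1971). The moments in Section 5 are those of Kelejian and Prucha (1999), with a residual correction in the spirit of Arnold and Wied (2010).

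## 3 A gap LASSO estimator

Consider the model

$$Y=X\beta+u,\qquad u=\rho Mu+\varepsilon,\tag{3.1}$$

where $X$ is a nonrandom $n\times p$ matrix and $p\ge2$. Put $Z=X/\sqrt n$, $y=Y/\sqrt n$ and $w=u/\sqrt n$. Let $S$ be the support of $\beta$, $q=|S|\ge1$ and $s=\operatorname{sign}(\beta_S)$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $P_T$ for the orthogonal projection onto the span of the columns $z_j$, $j\in T$, of $Z$. The constants $K\ge1$, $\eta\in(0,1]$ and $\nu\in(2,\infty]$ are fixed. Everything else may depend on $n$.

**Assumption 1.** The $\varepsilon_i$ are independent with mean zero. If $\nu<\infty$, then $E|\varepsilon_i|^\nu\le\sigma^\nu$. If $\nu=\infty$, then $Ee^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all $t$.

**Assumption 2.** The true filter $A=I-\rho M$ satisfies $\|A\|,\|A^{-1}\|\le K$.

Bounded row and column sums of $A$ and $A^{-1}$ imply Assumption 2. We write $\Sigma=A'A$. The analyst uses a working matrix $M^0$, which need not equal $M$.

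**Assumption 3.** $M^0$ is nonrandom with $\|M^0\|\le2K$. For every $r$ in a closed interval $\mathcal R\subset[-1,1]$, the filter $A_r=I-rM^0$ satisfies $\|A_r\|,\|A_r^{-1}\|\le K$.

The interval may be a single point. The choice $\mathcal R=\{0\}$ uses no spatial information.

**Assumption 4.** Partition $C^n=Z'\Sigma Z$ according to $S$ and $S^c$. Then

$$\max_jC^n_{jj}\le K^2,\qquad \lambda_{\min}(C^n_{11})\ge K^{-2},\qquad \|C^n_{21}(C^n_{11})^{-1}s\|_\infty\le1-\eta .$$

Further, $\Lambda\in[1,\sqrt q]$ is such that $\|(C^n_{11})^{-1}s\|_\infty\le K^2\Lambda$.

The last requirement holds automatically with $\Lambda=\sqrt q$. With $W_r=A_r'A_r$, we measure misspecification by

$$\delta(r)=\|W_r-\Sigma\|,\qquad L(r)=\Lambda+q\,\delta(r)^2 .$$

Note that $\delta(r)\le\min\{K^2,\,2K\|rM^0-\rho M\|\}$.

For $\lambda>0$, consider the criterion

$$F_r(b)=\|A_r(y-Zb)\|^2+2\lambda\|b\|_1 .$$

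The GMLASSO minimizes $F_r$ over $\mathbb R^p$ at an estimated value of $r$. Given $a>0$, the **gap LASSO** minimizes $F_r$ over

$$\mathcal B_a=\{b:\ b_j=0\text{ or }|b_j|\ge a\text{ for every }j\}.$$

A minimizer exists because $\mathcal B_a$ is closed and $F_r$ is coercive. We also consider the **thresholded LASSO**, which minimizes $F_r$ over $\mathbb R^p$ and then sets to zero all entries with $|b_j|\le a$.

To define the noise level, let $d=\min(n,p)$. Let $m$ be the least integer in $\{1,\dots,d\}$ with $(ed/m)^m\ge p$, and put $m=n$ if there is none. Set

$$\psi=\begin{cases}m^{1/2-1/\nu}d^{1/\nu},&\nu<\infty,\\ \{\min(\log p,n)\}^{1/2},&\nu=\infty,\end{cases}\qquad\quad \varphi=\frac{\sigma\psi}{\sqrt n}.$$

We have $m=1$ if $p\le en$, and $m\le\lceil\log p\rceil$ always. If $p\le n^{b_0}$, then $m$ is bounded in terms of $b_0$, so that $\psi$ has order $\min(n,p)^{1/\nu}$ for finite $\nu$.

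## 4 Properties under a working weights matrix

Fix $\alpha\in(0,1)$. In the upper bounds, $C$ denotes constants depending only on $K,\eta,\nu,\alpha$. The constant $C_0$ depends on the same quantities and is chosen sufficiently large after them.

### 4.1 Parameter bounds

Define

$$H_r=(Z_S'W_rZ_S)^{-1}Z_S'W_r,\qquad N_r=W_r(I-Z_SH_r),\qquad \gamma_r=(Z_S'W_rZ_S)^{-1}s .$$

For $J\subset S^c$, let $\Pi_J=P_{S\cup J}-P_S$. Let $\xi$ be the least number such that, for all $r\in\mathcal R$ and all $J\subset S^c$,

$$\|H_rw\|_\infty\le\xi,\qquad \|\Pi_JN_rw\|\le\xi\sqrt{|J|},\qquad \|\Pi_Jw\|\le\xi\sqrt{|J|}.$$

**Proposition 1.** *Under Assumptions 1–4, $E\xi\le C\varphi$.*

By Markov's inequality, there is an event $\mathcal E$ of probability at least $1-\alpha$ on which $\xi\le C\varphi$. We compare the estimators with the vector $\tilde\beta$ given by

$$\tilde\beta_S=\beta_S+H_rw-\lambda\gamma_r,\qquad \tilde\beta_{S^c}=0 .$$

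**Proposition 2.** *Let Assumptions 1–4 hold, with $r\in\mathcal R$, $a\le\beta_{\min}/2$ and $\lambda\le a/(C_0\min\{L(r),\sqrt q\})$. Suppose that either*

*(i) $b$ minimizes $F_r$ over $\mathcal B_a$ and $\lambda\ge C_0\varphi^2/a$, or*

*(ii) $b$ minimizes $F_r$ over $\mathbb R^p$ and $\lambda\ge C_0\varphi$.*

*Then, on $\mathcal E$, we have $\|\tilde\beta-\beta\|_\infty\le a/2$ and*

$$\|b_{S^c}\|_1\le C\lambda q\delta(r)^2,\qquad \|b_S-\tilde\beta_S\|\le C\lambda\{\sqrt q\,\delta(r)+q\delta(r)^2\}.\tag{4.1}$$

### 4.2 Sign consistency

**Theorem 1.** *Under Assumptions 1–4, the following holds with probability at least $1-\alpha$. Simultaneously for all $r\in\mathcal R$ and all $a,\lambda>0$ satisfying*

$$a\le\frac{\beta_{\min}}2,\qquad \frac{C_0\varphi^2}{a}\le\lambda\le\frac{a}{C_0L(r)},\tag{4.2}$$

*the gap LASSO $\hat\beta$ is unique and $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta)$. Such $a$ and $\lambda$ exist whenever*

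$$\beta_{\min}\ge2C_0\,\sigma\psi\sqrt{\frac{\Lambda+q\delta(r)^2}{n}} .$$

*If (4.2) holds with $\lambda=C_0\varphi^2/a$, then also $\|\hat\beta-\beta\|_\infty\le C_0\sqrt\Lambda\,\varphi$.*

Since the statement is simultaneous, $r$ may be any estimate with values in $\mathcal R$, whether consistent or not. The penalty $\lambda=C_0\varphi^2/a$ involves neither $\delta(r)$ nor $\Lambda$. Misspecification leaves the order of the threshold unchanged as long as $\delta(r)\le\sqrt{\Lambda/q}$.

The next result concerns procedures that solve only convex programs.

**Theorem 2.** *Let Assumptions 1–4 hold and let $a\le\beta_{\min}/2$.*

*(i) With probability at least $1-\alpha$, the thresholded LASSO has the sign vector of $\beta$, simultaneously for all $r\in\mathcal R$ and all $\lambda$ with $C_0\varphi\le\lambda\le a/(C_0L(r))$.*

*(ii) Suppose a finite nonrandom list of filters contains some $\bar A$ with $\|\bar A\|,\|\bar A^{-1}\|\le K$ and $q\|\bar A'\bar A-\Sigma\|^2\le\Lambda$. Compute the thresholded LASSO for each filter in the list, with a penalty $\lambda_1\in[C_0\varphi,\ a/(2C_0\Lambda)]$. Then minimize $F_r$, with $r,a,\lambda$ as in (4.2), over those members of $\mathcal B_a$ that have one of the sign vectors obtained. The result has the sign vector of $\beta$ with probability at least $1-2\alpha$.*

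Part (i) needs a signal of order $L(r)\varphi$, in place of $\sqrt{L(r)}\,\varphi$. Part (ii) solves two convex quadratic programs per filter. It needs a signal of order $\{\Lambda+\sqrt q\,\delta(r)\}\varphi$, however long the list is. This is at most of order $\sqrt q\,\varphi$, and it matches Theorem 1 when $\Lambda=O(1+\sqrt q\,\delta(r))$.

Some change of estimator is necessary, because one weak omitted link can defeat the GMLASSO.

**Proposition 3.** *Let $q<\min(n,p)$, let Assumption 3 hold with $0\ne\rho\in\mathcal R$, and suppose that the first $q+1$ rows and columns of $M^0$ vanish. Let $\rho M$ differ from $\rho M^0$ only by the entry $q^{-1/2}$ in position $(q+1,1)$, and let $\varepsilon\sim N(0,I)$. There is a design satisfying Assumption 4, with $K$ replaced by $\max(K,10)$, $\eta=\Lambda=1$ and $L(\rho)\le10$, for which the following holds at every signal strength. The probability that, for some $r\in\mathcal R$ and $\lambda>0$, a minimizer of $F_r$ over $\mathbb R^p$ has the correct signs is at most $1/2$.*

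In this example, Theorems 1 and 2 apply at $r=\rho$ with a signal of order $\varphi$.

### 4.3 A lower bound

**Theorem 3.** *Let $\rho\neq0$, and let $A^0=I-\rho M^0$ be any filter with $\|A^0\|,\|(A^0)^{-1}\|\le K_0$. Let $\delta\in[0,1]$, $2\le q\le d/2$ and $\Lambda\in[1,\sqrt q]$. Consider either of two cases.*

*(a) Either $\nu=\infty$ or $p\le n^{b_0}$ for a fixed $b_0$. Put $\eta=1/6$ and $\varphi_*=\varphi$.*

*(b) $\nu<\infty$ and $p$ is arbitrary. Fix $\zeta\in(0,1/2]$, and put $\eta=\zeta/3$ and $\varphi_*=n^{-\zeta}\varphi$.*

*There are $c>0$ and $d_0$, depending only on $K_0$, $\nu$ and $b_0$ or $\zeta$, with the following property. If $d\ge d_0$, there exist a design, a law for IID innovations, and at most $p$ pairs $(\beta^l,M^l)$ such that:*

- *each pair satisfies Assumptions 1, 2 and 4 with $K=3K_0$, and its matrix $\Sigma$ satisfies $\|(A^0)'A^0-\Sigma\|\le\delta$;*
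- *each $\beta^l$ has $q$ nonzero entries, all at least $c\sqrt{\Lambda+q\delta^2}\,\varphi_*$;*
- *every estimator of the sign vector errs with probability at least $1/2$ under some pair.*

The estimator in Theorem 3 may know $\rho$, the innovation law and the list of pairs. So in case (a), Theorem 1 is optimal in order. So is the polynomial-time procedure of Theorem 2(ii), when $\Lambda=O(1+\sqrt q\,\delta)$.

The matrices $M^l$ can be taken to be conventional weights matrices. If $A^0$ and its inverse have bounded row and column sums, so do the filters $I-\rho M^l$ and their inverses. If $M^0$ has zero diagonal and a bounded number of nonzero entries per row, the $M^l$ can be given zero diagonal, with constants that also depend on that bound.

## 5 Asymptotics for large $p$ and $q$

In this section we rescale $Y$ so that $\sigma=1$.

### 5.1 Estimating $\rho$ without a pilot

When the weights are known, we want a value of $r$ close to $\rho$, but accurate pilot residuals are hard to obtain if $p>n$. Cai et al. suggested, as future work, updating $\rho$ from the selected model. We analyze a fixed-point form of that suggestion.

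Let $D_1=I$, $D_2=M'M$ and $D_3=M$. Define $\mu(r,\varsigma)\in\mathbb R^3$ by

$$\mu_i(r,\varsigma)=E\,w'A_r'D_iA_rw-\frac{\varsigma}{n}\operatorname{tr}D_i .$$

**Assumption 5.** $M^0=M$, $\rho\in\mathcal R$, $\nu\ge4$, and the innovations have a common variance $\sigma_0^2$. For all $r\in\mathcal R$ and $\varsigma\in[0,1]$,
$$\|\mu(r,\varsigma)\|\ge K^{-1}(|r-\rho|+|\varsigma-\sigma_0^2|).$$

This inequality follows from the identification condition of Kelejian and Prucha (1999), which Cai et al. also impose. In their notation, $\mu=\Gamma_n(\rho-r,\rho^2-r^2,\sigma_0^2-\varsigma)'$, and $\lambda_{\min}(\Gamma_n'\Gamma_n)$ is bounded away from zero.

For a set $T$ of covariates, put $R_T=I-P_T$, $B_{T,r}=A_rR_TA_r^{-1}$ and

$$g_{T,i}(r,\varsigma)=y'R_TA_r'D_iA_rR_Ty-\frac{\varsigma}{n}\operatorname{tr}(D_iB_{T,r}B_{T,r}').$$

Let $\mathcal G\subset\mathcal R$ be a grid of $O(n)$ points that comes within $1/n$ of every point of $\mathcal R$. Let $\hat\rho(T)$ be the first coordinate of a minimizer of $\|g_T\|$ over $\mathcal G\times[0,1]$, with ties broken by a fixed rule. Let $T(r)$ be the support of the gap LASSO at $r$, or that of the thresholded LASSO.

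Among the points $r\in\mathcal G$ with $\hat\rho(T(r))=r$, choose $\hat r$ to minimize $\|R_{T(r)}y\|$. If there is no such point, choose $\hat r\in\mathcal G$ arbitrarily.

**Theorem 4.** *Let Assumptions 1–5 hold, with $n\ge C_0\max(q,\sqrt q\,\psi^2)$, $a\le\beta_{\min}/2$ and $\lambda\le a/(C_0\sqrt q)$. Suppose that $\lambda\ge C_0\varphi^2/a$ for the gap LASSO, or $\lambda\ge C_0\varphi$ for the thresholded LASSO. Then, with probability at least $1-2\alpha$, we have $|\hat r-\rho|\le Cn^{-1/2}$, and the estimate at $\hat r$ has the sign vector of $\beta$.*

### 5.2 Sign consistency at polynomial signal strength

**Corollary 1.** *Let Assumptions 1–4 and (1.1) hold, and put $a=K_3n^{(c_2-1)/2}/2$. The gap LASSO is sign consistent in each of the following cases.*

*(i) Approximate weights: $\psi^2=o(n^{c_2-c_1})$, $\lambda=\varphi n^{-c_1/2}$, and $r$ is an estimate with $P(r\in\mathcal R)\to1$ and $q\delta(r)^2=O_p(n^{c_1})$.*

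*(ii) Known weights and no pilot: $\psi^2=o(n^{c_2-c_1})$, $\lambda=\varphi n^{-c_1/2}$, $q=o(n)$, Assumption 5 holds, and $r=\hat r$.*

*(iii) Unknown weights: $\psi^2=o(n^{c_2-2c_1})$, $\lambda=\varphi n^{-c_1}$, and $\mathcal R=\{0\}$.*

*For $\nu=4$, the condition $\psi^2=o(n^{c_2-c_1})$ holds if $p=o(n^{2(c_2-c_1)})$, and also if $\log p=o(n^{2(c_2-c_1)-1})$. For $\nu=\infty$, it holds if $\log p=o(n^{c_2-c_1})$.*

*Moreover, the gap LASSO tuned as in (i), and evaluated at the generalized moments estimate of $\rho$, is sign consistent under the hypotheses of Theorem 4 of Cai et al. (2019).*

In the last statement, we read their moment bound as uniform in $n$. We read the first line of their Assumption 7 as a bound on the diagonal of $C^n$.

## 6 Conclusion

Under the irrepresentable condition, an error $\delta$ in the working precision matrix adds a term of order $\sqrt q\,\delta\varphi$ to the signal required for selection. In the ranges of Theorem 3(a), no method avoids this term.

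Three questions remain open. First, we do not know whether a polynomial-time method attains (1.2) in general. Second, for finite $\nu$ and superpolynomial $p$, our bounds differ by a factor $n^{\zeta}$, where a smaller $\zeta$ requires a smaller margin $\eta$. Third, our tuning uses the constants in the assumptions and a lower bound for $\beta_{\min}$, and a fully data-driven choice would be useful.

## Appendix

**Lemma 1.** *Let Assumption 1 hold, and let $\mathcal H\subset\mathbb R^n$ be a subspace of dimension at most $p$. For each $k\ge1$, let $\mathcal A_k$ be a set of at most $(5p)^k$ vectors in the unit ball of $\mathcal H$. Then*
$$E\sup_k\max_{x\in\mathcal A_k}k^{-1/2}|x'\varepsilon|\le C\sigma\psi .$$

*Proof.* Take $\sigma=1$. The left side is at most $E\|\varepsilon\|\le\sqrt n$, which settles the case $p>e^n$. For $\nu=\infty$, the remaining case follows from a union bound and
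$$P(|x'\varepsilon|>t\sqrt{k\log p})\le2p^{-kt^2/2}.$$

Now let $\nu<\infty$ and $p\le e^n$, so that $(ed/m)^m\ge p$. Fix $\|x\|\le1$, an integer $\ell\ge1$ and $G>1$. Put
$$z=G/\sqrt\ell,\qquad V_i=\min(x_i\varepsilon_i,z),\qquad I_x=\{i:x_i\varepsilon_i>z\}.$$
We have $EV_i\le0$ and $\sum_iEV_i^2\le1$. For $\theta>0$ and $v\le z$, we have $e^{\theta v}\le1+\theta v+v^2e^{\theta z}/z^2$. Choosing $e^{\theta z}=G^2$ gives
$$P\Big(\sum_iV_i\ge\ell z\Big)\le(e/G^2)^\ell .$$
Also $E|I_x|\le z^{-2}$, so independence gives $P(|I_x|\ge\ell)\le z^{-2\ell}/\ell!\le(e/G^2)^\ell$. Apply both bounds to $x$ and $-x$. Outside an event of probability $4(e/G^2)^\ell$,

$$|x'\varepsilon|\le G\sqrt\ell+U_\ell(x),\qquad U_\ell(x)=\max_{|I|\le\ell}\sum_{i\in I}|x_i\varepsilon_i| .$$

For $x\in\mathcal A_k$, take $\ell=\lceil\nu\rceil mk$ and $G=t\sqrt e\,(ed/m)^{1/\nu}$, where $t^2\ge10$. Then $G\sqrt\ell\le Ct\psi\sqrt k$ and $(e/G^2)^\ell\le(t^2p)^{-k}$. The exceptional probabilities sum to at most $4\sum_k(5/t^2)^k\le40/t^2$. Integrating in $t$ gives
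$$E\sup_k\max_{x\in\mathcal A_k}k^{-1/2}\{|x'\varepsilon|-U_\ell(x)\}_+\le C\psi .$$

It remains to bound $U_\ell$. If $d=n$, Hölder's inequality gives
$$U_\ell(x)\le\ell^{1/2-1/\nu}\|\varepsilon\|_\nu\le C\sqrt k\,m^{1/2-1/\nu}\|\varepsilon\|_\nu ,$$
and $E\|\varepsilon\|_\nu\le n^{1/\nu}$.

If $d<n$, then $m=1$. Let $h_i$ be the diagonal entries of the projection onto $\mathcal H$, so that $x_i^2\le h_i$ and $\sum_ih_i\le d$. Use $|x_i|\le|x_i|^{1-2/\nu}h_i^{1/\nu}$ and Hölder's inequality with exponents $2\nu/(\nu-2)$, $\nu$ and $2$. This gives
$$U_\ell(x)\le\sqrt\ell\,\Big(\sum_ih_i|\varepsilon_i|^\nu\Big)^{1/\nu}.$$
The last factor does not depend on $x$ or $k$, and its expectation is at most $d^{1/\nu}$. ∎

**Proof of Proposition 1.** Assumptions 2 and 4 give

$$\|z_j\|\le K^2,\qquad \|Z_Sx\|\ge K^{-2}\|x\|\quad(x\in\mathbb R^q).\tag{A.1}$$

We have $H_r=(A_rZ_S)^+A_r$, where $+$ denotes the pseudoinverse. Also $N_r=A_r'(I-P)A_r$, where $P$ projects onto the column space of $A_rZ_S$. Thus both matrices have norm at most $C$, $N_r$ is symmetric, and $N_rZ_S=0$. Their derivatives in $r$ are
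$$\dot H_r=H_rW_r^{-1}\dot W_rW_r^{-1}N_r,\qquad \dot N_r=N_rW_r^{-1}\dot W_rW_r^{-1}N_r,$$
and these also have norm at most $C$.

The unit sphere in the range of $\Pi_J$ has a $1/2$-net of at most $5^{|J|}$ points, and $\|\Pi_Jv\|\le2\max_x|x'v|$ over this net. There are at most $p^k$ sets $J$ of size $k$, and all net points lie in the column space of $Z$. For a fixed nonzero matrix $B$, apply Lemma 1 to the vectors $(BA^{-1})'x/\|BA^{-1}\|$. This yields
$$E\max_{J\ne\emptyset}|J|^{-1/2}\|\Pi_JBw\|\le C\|B\|\varphi .$$
For a fixed $q\times n$ matrix $B$, Lemma 1 applied to the rows of $BA^{-1}$ gives $E\|Bw\|_\infty\le C\|B\|\varphi$.

Take $B=I$ for the term $\Pi_Jw$. For the other terms, write $N_r=N_{r_0}+\int_{r_0}^r\dot N_t\,dt$ with $r_0\in\mathcal R$, and likewise for $H_r$. The triangle inequality and Fubini's theorem bound the expected suprema over $r$ by $C\varphi$. ∎

**Proof of Proposition 2.** Write $\delta=\delta(r)$, $\gamma=(C^n_{11})^{-1}s$ and $v=\Sigma Z_S\gamma$. Then $Z_S'v=s$, and $|z_j'v|\le1-\eta$ for $j\notin S$. Also $\|Z_S\gamma\|\le K(s'\gamma)^{1/2}\le K^2\sqrt q$.

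Put $\omega=W_rZ_S\gamma_r-v$. Direct calculation gives
$$\gamma_r-\gamma=H_rW_r^{-1}(\Sigma-W_r)Z_S\gamma,\qquad \omega=-N_rW_r^{-1}(\Sigma-W_r)Z_S\gamma .$$
Hence $Z_S'\omega=0$, $\|\omega\|\le C\sqrt q\,\delta$, and

$$\|\tilde\beta-\beta\|_\infty\le\xi+C\lambda(\Lambda+\sqrt q\,\delta).\tag{A.2}$$

We have $\Lambda+\sqrt q\,\delta\le C\min\{L(r),\sqrt q\}$. In either case, the conditions on $\lambda$ imply $\varphi\le a/C_0$. So the right side of (A.2) is at most $a/2$ on $\mathcal E$. In particular, $\tilde\beta$ has the signs of $\beta$ and belongs to $\mathcal B_a$.

Let $h=b-\tilde\beta$. Since $W_r(y-Z\tilde\beta)=N_rw+\lambda v+\lambda\omega$ and $v'Z\tilde\beta=\|\tilde\beta\|_1$,
$$F_r(b)-F_r(\tilde\beta)=\|A_rZh\|^2-2(N_rw+\lambda\omega)'Zh+2\lambda(\|b\|_1-v'Zb).$$
The left side is nonpositive, and $\|b\|_1-v'Zb\ge\eta\|b_{S^c}\|_1$. Therefore

$$K^{-2}\|Zh\|^2+2\lambda\eta\|b_{S^c}\|_1\le2(N_rw+\lambda\omega)'Zh.\tag{A.3}$$

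In case (i), let $J=\operatorname{supp}(b)\setminus S$. Then $(N_rw)'Zh=(\Pi_JN_rw)'Zh$. So the right side of (A.3) is at most
$$2(\xi\sqrt{|J|}+\lambda\|\omega\|)\|Zh\|\le\frac{\|Zh\|^2}{2K^2}+4K^2\xi^2|J|+4K^2\lambda^2\|\omega\|^2 .$$
The floor gives $a|J|\le\|b_{S^c}\|_1$, and $4K^2\xi^2\le\lambda\eta a$ on $\mathcal E$. Hence

$$\frac{\|Zh\|^2}{2K^2}+\lambda\eta\|b_{S^c}\|_1\le4K^2\lambda^2\|\omega\|^2.\tag{A.4}$$

In case (ii), $|z_j'N_rw|\le K^2\xi$ for $j\notin S$. Thus
$$2(N_rw)'Zh\le2K^2\xi\|b_{S^c}\|_1\le\lambda\eta\|b_{S^c}\|_1,$$
and (A.4) again follows from (A.3).

By (A.4), $\|Zh\|\le C\lambda\sqrt q\,\delta$ and $\|b_{S^c}\|_1\le C\lambda q\delta^2$. By (A.1), $\|h_S\|\le K^2(\|Zh\|+K^2\|b_{S^c}\|_1)$. This proves (4.1). ∎

**Proof of Theorem 1.** Work on $\mathcal E$, and let $b$ be any minimizer over $\mathcal B_a$. By (4.1) and (4.2), $\|b_{S^c}\|_1\le Ca/C_0<a$, so $b_{S^c}=0$. Then $Zh$ lies in the column space of $Z_S$, and the right side of (A.3) vanishes. By (A.1), $b=\tilde\beta$, which has the correct signs.

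Condition (4.2) implies $a\ge C_0\varphi\sqrt{L(r)}$. So if $\lambda=C_0\varphi^2/a$, then $\lambda\le\varphi/\sqrt{L(r)}$, and (A.2) gives the error bound. ∎

**Proof of Theorem 2.** For (i), Proposition 2 gives $\|b-\beta\|_\infty\le a/2+C\lambda L(r)<a$ before thresholding. As $\beta_{\min}\ge2a$, thresholding at $a$ recovers the signs.

For (ii), apply (i) with $M^0=I-\bar A$ and $\mathcal R=\{1\}$. With probability at least $1-\alpha$, the true sign vector is among those obtained. On the event of Theorem 1, the unique minimizer over all of $\mathcal B_a$ has this sign vector. It is therefore also the unique minimizer of the restricted problem. ∎

*Remark.* The proofs so far use no relation between $\Sigma$ and the law of $u$. They remain valid if $\Sigma$ is replaced, in Assumption 4 and in $\delta(r)$, by $A_*'A_*$ for any nonrandom $A_*$ with $\|A_*\|,\|A_*^{-1}\|\le K$.

**Proof of Proposition 3.** Let $e_i$ be the coordinate vectors. Take $z_1,\dots,z_q$ to be an orthonormal basis of the first $q$ coordinates with sum $-\sqrt q\,e_1$, and give these covariates positive coefficients. Put
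$$z_{q+1}=2z_1-2(1+1/q)e_{q+1},$$
and let the remaining columns vanish.

On the first $q+1$ coordinates, $A=I-q^{-1/2}e_{q+1}e_1'$. Thus $\delta(\rho)\le3q^{-1/2}$, every entry of $\gamma$ equals $(1+1/q)^{-1}$, and
$$v=-\sqrt q\,e_1+(1+1/q)^{-1}e_{q+1}.$$
Hence $z_{q+1}'v=0$. Also $C^n_{jj}\le80$ and $\lambda_{\min}(C^n_{11})\ge1/4$, so Assumption 4 holds as stated.

Every $A_r$ is block diagonal and equals the identity on these coordinates. So minimizing $F_r$ gives the ordinary LASSO. If its signs are correct, the optimality condition for covariate $q+1$ reads
$$|2\lambda-2(1+1/q)w_{q+1}|\le\lambda .$$
This forces $w_{q+1}>0$, an event of probability $1/2$. This last step is the argument of Wainwright (2009, Theorem 2). ∎

**Proof of Theorem 3.** Take $\sigma=1$, and put $\zeta=1/2$ in case (a).

*Step 1: a family of directions.* Put $m_0=1$ if $m=1$, or if $\nu<\infty$ and we are in case (a). Otherwise put $m_0=\min\{m-1,\lfloor n/d_0\rfloor\}$. In all cases,
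$$cm\le m_0\le\min(m,d/d_0).$$
Let $B=\lfloor d/(4m_0)\rfloor$, which is large when $d_0$ is large. We have $B^{m_0}\le p/4$. This is clear if $m_0=1$, and otherwise follows from $(en/m_0)^{m_0}<p$.

Choose disjoint sets of units as follows: a set $I_1$ of size $\lfloor n/2\rfloor$, $m_0$ blocks of size $B$, and two single units with coordinate vectors $e_*$ and $e_{**}$. Let $f$ be the indicator of $m_0$ units of $I_1$, scaled to unit length.

A word selects one unit from each block. Take a maximal family of words that differ pairwise in at least $\zeta m_0$ places. Let $t_1,\dots,t_N$ be their indicators, scaled to unit length. Then $0\le t_k't_l\le1-\zeta$ for $k\ne l$. At most $2^{m_0}B^{\zeta m_0}$ words lie within distance $\zeta m_0$ of a given word, so

$$(B^{1-\zeta}/2)^{m_0}\le N\le p/4,\qquad\text{and }N=B\text{ if }m_0=1.\tag{A.5}$$

*Step 2: the models.* Put $Q=\sqrt{q-1}$, $\kappa=(\Lambda-1)/Q\in[0,1]$ and $\delta_1=\delta/(3K_0^2)\le1/3$. Let $\theta\in(0,1]$ solve $\Lambda\theta^2+\delta_1Q\theta=1$. Then

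$$1/\theta\ge\max(\sqrt\Lambda,\delta_1Q)\ge c\sqrt{\Lambda+q\delta^2}.\tag{A.6}$$

Choose orthonormal vectors $f_1,\dots,f_{q-1}$, supported on $I_1$, with sum $-Qf$. Define $Z$ by listing the columns of $A^0Z$. They are the $f_j$, the vectors
$$\bar z_l=e_*+\kappa f+\theta t_l\qquad(l=1,\dots,N),$$
and as many copies of $e_{**}$ as are needed.

Let $\beta^l$ put the coefficient $\tau/(\theta\sqrt n)$ on each of $f_1,\dots,f_{q-1},\bar z_l$, where $\tau>0$ is chosen below. Define $M^l$ by
$$I-\rho M^l=E_lA^0,\qquad E_l=I-\delta_1t_lf'.$$
Since $f't_l=0$, we have $E_l^{-1}=I+\delta_1t_lf'$. Both $E_l$ and its inverse have norm at most $4/3$. So Assumption 2 holds, and $\|(A^0)'A^0-\Sigma\|\le3K_0^2\delta_1=\delta$.

For the claims following the theorem, note that $t_lf'$ has row and column sums at most one. Suppose also that the rows of $M^0$ have boundedly many nonzero entries. For large $d_0$, the blocks can be chosen to avoid the neighbours of the support of $f$. Then $\rho(M^l-M^0)=\delta_1t_lf'A^0$ has zero diagonal.

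*Step 3: Assumption 4.* The columns of $A^0Z$ have squared norm at most 3. For any coefficients $x_0,\dots,x_{q-1}$,
$$\Big\|\sum_{j\ge1}x_jf_j+x_0\bar z_l\Big\|^2\ge\Big\|\sum_{j\ge1}x_jf_j+\kappa x_0f\Big\|^2+x_0^2\ge\frac{\|x\|^2}{3}.$$
Hence $C^n_{jj}\le16/3$ and $\lambda_{\min}(C^n_{11})\ge3/16$.

Put $D=1+\delta_1^2+\theta^2\in[1,3]$ and
$$a_1=\frac{\delta_1\theta\Lambda-(1+\theta^2)Q}{D},\qquad a_2=\frac{(1+\delta_1^2)\Lambda-\delta_1\theta Q}{D}.$$
Let $\gamma$ have the entry $a_2$ for $\bar z_l$, and the entry $(\kappa a_2-a_1)/Q$ for each $f_j$. Then
$$E_lA^0Z_S\gamma=a_1(f-\delta_1t_l)+a_2(e_*+\theta t_l).$$
The vector $\bar v=E_l'E_lA^0Z_S\gamma$ lies in the span of the orthonormal vectors $f,e_*,t_l$. Substitution gives
$$\bar v'f=-Q,\qquad \bar v'(e_*+\theta t_l)=\Lambda,\qquad \bar v't_l=\frac{\theta\Lambda+\delta_1Q}{D}=\frac1{\theta D}.$$
Thus $\bar v'f_j=1$ and $\bar v'\bar z_l=\Lambda-\kappa Q=1$, which shows that $\gamma=(C^n_{11})^{-1}s$.

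For the irrelevant columns, $\bar v'e_{**}=0$ and
$$\bar v'\bar z_k=1-\frac{1-t_k't_l}{D}\in[0,\,1-\zeta/3]\qquad(k\ne l).$$
Finally, $0\le a_2\le\Lambda$, $|a_1|\le\Lambda+Q$ and $\Lambda\le2Q$. Hence $\|\gamma\|_\infty\le5\Lambda$, and Assumption 4 holds.

*Step 4: testing.* Multiply $Y$ by $A^0$, and subtract the part of the mean that is common to all $l$. Under the $l$th pair, we observe
$$V=\varepsilon+(\tau+\delta_1f'\varepsilon)t_l .$$
Call its law $\mathbb P_l$, and let $\mathbb P_0$ be the law of $\varepsilon$. We have $f'V=f'\varepsilon$. Given the coordinates in $I_1$, the law $\mathbb P_l$ is a translate of $\mathbb P_0$. By (A.6), it suffices to find $\tau\ge c\sqrt n\,\varphi_*$ for which every estimator of $l$ has average success probability at most $1/2$.

If $\nu=\infty$, take standard normal innovations and $\tau^2=(\log N)/2$. The Kullback–Leibler divergence of $\mathbb P_l$ from $\mathbb P_0$ is at most $(\tau^2+1)/2$. By Fano's inequality, the average success probability is at most
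$$\frac{(\tau^2+1)/2+\log2}{\log N}\le\frac12$$
for large $d_0$. By (A.5), $\log N\ge cm\log(ed/m)\ge c\min(\log p,n)$, as required.

If $\nu<\infty$, let $0<\pi\le1/2$. Take innovations distributed as $U+\pi^{-1/\nu}G$, where $U$ is standard Laplace and $G$ is an independent integer variable with $P(G=j)\propto\pi^{|j|}$. Since $E|G|^\nu\le C\pi$, the $\nu$th moment is bounded uniformly in $\pi$. Multiplying both $\varepsilon$ and $\tau$ by a constant at the end therefore ensures Assumption 1.

The density $\chi$ of this law satisfies
$$\chi(x-\pi^{-1/\nu}-z)\le\pi^{-1}e^{|z|}\chi(x)\qquad\text{for all }x,z.$$
With $\tau=\sqrt{m_0}\,\pi^{-1/\nu}$, it follows that
$$\frac{d\mathbb P_l}{d\mathbb P_0}\le\pi^{-m_0}\exp(\sqrt{m_0}\,|f'V|).$$
By Chebyshev's inequality, $|f'V|\le C_1$ with probability at least $3/4$ under each $\mathbb P_l$, where $C_1$ depends only on $\nu$. The decision regions of an estimator are disjoint, so its average success probability is at most
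$$\frac14+\frac{(e^{C_1}/\pi)^{m_0}}{N}.$$
This is at most $1/2$ for $\pi=4e^{C_1}N^{-1/m_0}$, and this choice satisfies $\pi\le1/2$ for large $d_0$.

We then have $\tau\ge c\sqrt{m_0}\,N^{1/(\nu m_0)}$. In case (a), (A.5) gives $\tau\ge cd^{1/\nu}\ge c\psi$. In case (b), it gives $\tau\ge c\sqrt m\,(d/m)^{(1-\zeta)/\nu}\ge cn^{-\zeta}\psi$. ∎

**Proof of Theorem 4.** We take $C_0$ at least twice as large as in Section 4.

*Step 1: the moments at $S$.* We have $R_Sy=R_Sw$. Each coordinate of $g_S-Eg_S$ is therefore a quadratic polynomial in $r$. Its coefficients are centered forms $n^{-1}\varepsilon'B\varepsilon$ with $\|B\|\le C$, and these have variance at most $C/n$. So, with probability at least $1-\alpha$,
$$\sup_{r,\varsigma}\|g_S-Eg_S\|\le Cn^{-1/2}\qquad\text{and}\qquad\|w\|\le C .$$
We work on the intersection of this event with $\mathcal E$.

Both $Eg_S$ and $\mu$ vanish at $(\rho,\sigma_0^2)$. Expand $R_S=I-P_S$. Each coordinate of $Eg_S-\mu$ is then $n^{-1}$ times a sum of boundedly many traces. Each trace contains the factor $P_S$, of rank $q$, and its other factors have bounded norms and derivatives. Thus $Eg_S-\mu$ is Lipschitz with constant $Cq/n$. For large $C_0$, Assumption 5 gives
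$$\|Eg_S(r,\varsigma)\|\ge|r-\rho|/(2K).$$
Also, $Eg_S$ is Lipschitz with constant $C$.

*Step 2: the moments at a better-fitting set.* Suppose that $\|R_Ty\|\le\|R_Sy\|$. Put $J=T\setminus S$ and $x=R_Ty-R_Sy$. The vector $x$ lies in the column space of $Z_{S\cup T}$. Expanding $\|R_Sy+x\|^2$ gives
$$\|x\|^2\le2|x'R_Sw|=2|x'\Pi_Jw|,$$
so that $\|x\|\le2\xi\sqrt{|J|}$.

Both residual vectors have norm at most $C$. The matrix $P_T-P_S$ has norm at most one and rank at most $|T\triangle S|$. Hence
$$\sup_{r,\varsigma}\|g_T-g_S\|\le C(\xi\sqrt{|J|}+|T\triangle S|/n).$$
Compare the minimum of $\|g_T\|$ with its value at $\varsigma=\sigma_0^2$ and the grid point nearest to $\rho$. By Step 1,

$$|\hat\rho(T)-\rho|\le C_2\Big(n^{-1/2}+\varphi\sqrt{|T\setminus S|}+\frac{|T\triangle S|}{n}\Big),\tag{A.7}$$

where $C_2$ does not depend on $C_0$.

*Step 3: a correct fixed point exists.* If $|r-\rho|\le2C_2n^{-1/2}$, then $q\delta(r)^2\le Cq/n\le1$, and so $L(r)\le2\sqrt q$. By Theorem 1 or Theorem 2(i), the estimate at $r$ has the correct signs. By (A.7), this applies to $r=\hat\rho(S)$, which is therefore a fixed point. Consequently, $T=T(\hat r)$ satisfies $\|R_Ty\|\le\|R_Sy\|$ and $\hat\rho(T)=\hat r$.

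*Step 4: the selected fixed point is correct.* Put $\Delta=|\hat r-\rho|\le2$, so that $\delta(\hat r)\le C\Delta$. Proposition 2 applies at $\hat r$; let $b$ be the minimizer there.

Each $j\in T\setminus S$ has $|b_j|\ge a$. Each $j\in S\setminus T$ has $|b_j-\tilde\beta_j|\ge a/2$. Since $\lambda/a\le q^{-1/2}$, (4.1) gives
$$|T\setminus S|\le C\sqrt q\,\Delta^2,\qquad |S\setminus T|\le Cq\Delta^2 .$$
Substituting in (A.7), we obtain
$$\Delta\le C_2n^{-1/2}+C(q^{1/4}\varphi+q/n)\Delta .$$
For large $C_0$, the coefficient of $\Delta$ on the right is at most $1/2$. Thus $\Delta\le2C_2n^{-1/2}$, and Step 3 gives the correct signs. ∎

**Proof of Corollary 1.** In cases (i) and (iii), $\lambda a/\varphi^2\to\infty$, and $\lambda L(r)/a\to0$ in probability. So Theorem 1 applies for every fixed $\alpha$. In case (ii), $\lambda a/\varphi^2\to\infty$, $\lambda\sqrt q/a\to0$ and $\sqrt q\,\psi^2=o(n^{c_2})=o(n)$. So Theorem 4 applies.

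For $\nu=4$, we have $\psi^4=md\le n\lceil\log p\rceil$. We also have $md\le2p$. This is clear if $m=1$. If $m\ge2$, put $j=m-1$; then $p>(en/j)^j\ge ne^j/j\ge nj$. These bounds, and the definition of $\psi$ for $\nu=\infty$, give the conditions on $p$.

Finally, assume the hypotheses of Cai et al., and let $\hat\rho_n$ be their estimate. Their row and column sum bounds give Assumption 2. A Neumann series gives Assumption 3, with $M^0=M$, on a fixed neighbourhood of $\rho$.

Their pilot condition gives $\|\tilde u-u\|=O_p(1)$. So their sample moments $G_n,g_n$ differ from the population moments $\Gamma_n,\gamma_n$ by $O_p(n^{-1/2})$. Let $\vartheta=(\rho,\rho^2,\sigma_0^2)'$, and let $\hat\vartheta$ be its least squares estimate. Then
$$\|G_n(\hat\vartheta-\vartheta)\|\le2\|G_n\vartheta-g_n\|=O_p(n^{-1/2}).$$
Their eigenvalue bound on $\Gamma_n'\Gamma_n$ now gives $\hat\rho_n-\rho=O_p(n^{-1/2})$.

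Their irrepresentable condition is stated at $\hat\rho_n$. For large $n$, it therefore holds at some nonrandom $r_n$ with $|r_n-\rho|\le n^{-1/3}$. The norm and eigenvalue bounds transfer from $\rho$ to $r_n$, because both filters are well conditioned. Apply the Remark with $A_*=A_{r_n}$ and $\Lambda=\sqrt q$. Since $q<n$,
$$q\delta(\hat\rho_n)^2=O_p(qn^{-2/3})=O_p(\sqrt q)=O_p(n^{c_1}),$$
and case (i) applies. ∎
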